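# Cycle Inequalities Dominate All Single-Path Angle Inequalities with Demand-Independent Big-M Coefficients in Transmission Expansion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Connecting new buses to a grid complicates the disjunctive model of DC transmission expansion planning. The best demand-independent coefficients for its big-M constraints and path-based inequalities are then longest shortest-path connection values, which are NP-hard to compute. We prove that, on every network, the bound they yield is already attained or exceeded by cycle inequalities, which involve neither angles nor big-M coefficients. Every fractional solution of the cycle inequalities extends to one angle vector that satisfies the tightest demand-independent big-M constraints, all demand-independent linear angle bounds, and all single-path inequalities initialized with those bounds. The cycle relaxation has an extended formulation of pseudo-polynomial size, and it can need exponentially fewer branch-and-bound nodes. We also identify limits of the result. In particular, once a single inequality based on flow balance is added, the bound given by the tight coefficients becomes NP-hard to match.

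## 1 Introduction

Transmission expansion planning (TEP) selects new lines so that a grid can serve future demand at low cost. Under the DC approximation it is a mixed-integer linear program in which big-M constraints suspend Kirchhoff's voltage law (KV L) on unbuilt lines. The same constraints model optimal transmission switching. Their relaxation is weak, and two approaches have been developed to strengthen it.

The first works with voltage angles. Binato et al. [2] derive big-M coefficients from shortest and longest paths. Skolfield et al. [3] add an inequality for each path between two buses, whose strength depends on an initial bound on their angle difference. Jabbari-Marand and Escobedo [1] identify the longest shortest-path connection (LSPC) as the appropriate bound for disconnected buses, and give an algorithm for new buses that form trees. For meshed new subnetworks, computing this bound includes the longest path problem. The resulting cost is substantial even on 118 buses [7].

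The second approach removes the angles. Kocuk et al. [4] describe the convex hull associated with one cycle and separate its inequalities on a given cycle. Neumann and Brown [5] use cycle constraints to model the connection of separate grids. A cycle inequality uses only the weights on its own cycle, whereas an LSPC bound contains global information that is hard to obtain. One might therefore expect each approach to cut off solutions that the other admits.

We show that, for demand-independent bounds and single-path inequalities, the second approach subsumes the first.

- **Projection (Theorem 1).** Take every sum of KVL equations with multipliers in $\{0,\pm1\}$. Give each sum its best demand-independent angle bound, and convexify its on/off disjunction. Intersect all these sets with the tightest demand-independent big-M constraints and linear angle bounds. Eliminating the angles leaves exactly the cycle relaxation.
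- **Branch-and-bound (Proposition 2).** For branching on line variables, the dominance persists even if exact LSPC bounds are recomputed at every node. The saving in tree size can be exponential.
- **Computation (Proposition 3).** The bound from all single-path inequalities with exact LSPC values can be matched in pseudo-polynomial time. With these values enlarged by a factor $1+\varepsilon$, it can be matched in time polynomial in the input size and $1/\varepsilon$.
- **Limits (Proposition 4 and Theorem 2).** Two-path inequalities are not always implied. Moreover, with fixed injections, LSPC bounds and one energy inequality give a bound that is NP-hard to match.

Section 2 sets up the model and reviews both families of inequalities. Section 3 defines the angle relaxation. Section 4 proves the projection theorem and develops its consequences and limits. Section 5 lists open questions.

## 2 Model and background

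### 2.1 Notation

The expansion network $G=(\mathcal B,\Omega)$ is connected and has $n$ buses and $m$ lines. Parallel lines are allowed. Each line $e=(i,j)$ has an arbitrary orientation, and all data are rational.

| Symbol | Meaning |
|---|---|
| $\Omega^0,\ \Omega^1$ | Existing and candidate lines |
| $x_e,\ \overline P_e$ | Reactance and capacity, both positive |
| $w_e=x_e\overline P_e$ | Weight of line $e$ |
| $P_e,\ f_e=x_eP_e$ | Power flow and scaled flow |
| $y_e,\ z_e=1-y_e$ | Construction variable and its complement |
| $g_i,\ \overline g_i,\ d_i,\ \theta_i$ | Generation, its limit, demand and angle at bus $i$ |

An *island* is a component of $G^0=(\mathcal B,\Omega^0)$, so a new bus is an island by itself. Contracting all islands gives the *island graph*, in which lines inside an island become loops. We place no restriction on the number or shape of the islands.

For $\phi\in\mathbb R^\Omega$, put $\partial\phi=\sum_{e=(i,j)}\phi_e(\mathbf 1_i-\mathbf 1_j)$.

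### 2.2 Disjunctive formulation

DC-TEP minimizes a linear function of $(y,g)$, with $y$ binary, subject to

$$\partial P=g-d,\qquad 0\le g\le\overline g, \tag{1a}$$

$$|f_e|\le w_ey_e,\quad 0\le y_e\le1\quad(e\in\Omega),\qquad y_e=1\quad(e\in\Omega^0), \tag{1b}$$

$$|\theta_i-\theta_j-f_e|\le M_ez_e\qquad(e=(i,j)\in\Omega). \tag{1c}$$

A *feasible plan* is a solution of (1a)–(1b) with binary $y$ for which some $\theta$ satisfies $\theta_i-\theta_j=f_e$ on every built line. A bound is *demand-independent* if it excludes no feasible plan, whatever $d$ and $\overline g$ are. Bounds that exploit demands or costs [6, 8] can be smaller and are outside our scope.

### 2.3 Review of path and cycle inequalities

Given a bound $|\theta_i-\theta_j|\le\overline\theta_{ij}$, each $i$–$j$ path $\rho$ with $w(\rho)<\overline\theta_{ij}$ yields the *single-path inequality* [1, 3]

$$|\theta_i-\theta_j|\le w(\rho)+\bigl(\overline\theta_{ij}-w(\rho)\bigr)z(\rho). \tag{2}$$

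We use one notation for paths and cycles. Each line $e$ gives four *arcs*, two in each direction. Let $\sigma=1$ for the direction of $e$ and $\sigma=-1$ for the reverse. In either direction:

- the *capacity arc* $a$ has $\Delta_a=-w_e$ and $s_a=0$;
- the *flow arc* $a$ has $\Delta_a=w_e$ and $s_a=w_ey_e+\sigma f_e$.

Constraint (1b) gives $s_a\ge0$. If $a$ runs from $u$ to $v$, set $\partial a=\mathbf 1_u-\mathbf 1_v$. On a built line, both types satisfy $\theta_u-\theta_v\le s_a-\Delta_a$. Arcs inherit $w$ and $z$ from their lines. For a multiset $A$ of arcs, $\partial A$, $s(A)$, $\Delta(A)$, $w(A)$ and $z(A)$ are sums with multiplicity.

The *cycle inequalities* of [4] are

$$s(K)\ge\Delta(K)\bigl(1-z(K)\bigr), \tag{3}$$

where $K$ is a directed cycle of arcs on distinct lines and $\Delta(K)>0$. Let $\mathcal C$ be the set of $(f,y)$ satisfying (1b) and all inequalities (3).

We use the following published result.

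**Single-cycle theorem** [4, Theorem 4.1]. *Consider the lines of one consistently oriented cycle. Let $X$ consist of all $(f,y)$ such that $y$ is binary, $|f_e|\le w_ey_e$, and $\sum_e f_e=0$ whenever all lines are built. Then $\operatorname{conv}X$ is described by $|f_e|\le w_ey_e$, $y_e\le1$, and the inequalities (3) for both directions of the cycle.*

Fixing some $y_e$ to one selects a face, so the description also applies when some lines already exist.

## 3 The strongest demand-independent angle bounds

Call $F\subseteq\Omega^1$ *connecting* if $G^0+F$ is connected. Let $\operatorname{dist}_F$ denote distance in $G^0+F$ under the weights $w$.

**Definition 1.** The LSPC bound of a bus pair is

$$D_{ij}=\max\{\operatorname{dist}_F(i,j):F\text{ connecting}\}.$$

For $e=(i,j)\in\Omega^1$, let $L_e$ be the same maximum over sets that avoid $e$, or zero if there is no such set.

Let $\Theta$ consist of the vectors $\theta$ for which there is a connecting $F$ with $|\theta_u-\theta_v|\le w_e$ on every $e=(u,v)\in\Omega^0\cup F$. For $b\in\mathbb R^{\mathcal B}$ with zero sum, put

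$$\Lambda(b)=\max_{\theta\in\Theta}\langle b,\theta\rangle .$$

The function $\Lambda$ is symmetric, subadditive and positively homogeneous. It extends LSPC from angle differences to linear forms.

**Proposition 1.** *We have $\Lambda(\mathbf 1_i-\mathbf 1_j)=D_{ij}$. Every feasible plan has an angle vector in $\Theta$ that satisfies (1c) with $M=L$. No demand-independent bound on $\langle b,\theta\rangle$ is below $\Lambda(b)$, and no demand-independent coefficient $M_e\ge0$ is below $L_e$.*

*Proof.* If $F$ witnesses $\theta\in\Theta$, then $\theta_i-\theta_j\le\operatorname{dist}_F(i,j)$. Equality holds for $\theta=\operatorname{dist}_F(\cdot,j)$. This proves the first claim.

Given a feasible plan, repeatedly select an unbuilt line joining two components. Shift the angles of one component until the line's ends have equal angles, and merge the two components. The built and selected candidate lines form a connecting set that witnesses $\theta\in\Theta$. A selected line has angle difference zero. Any other unbuilt line $e$ lies outside this set, so its angle difference is at most $L_e$.

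Finally, take a maximizing pair $F,\theta$ for either bound. Build $F$, define its flows by KVL, and choose demands and generation to match. The built network is connected, so these flows determine $\theta$ up to a constant. A smaller bound excludes this plan. ∎

**Definition 2.** For nonzero $\phi\in\{0,\pm1\}^\Omega$, let $X_\phi$ consist of all $(\theta,f,y)$ with binary $y$ that satisfy (1b),

$$|\langle\partial\phi,\theta\rangle|\le\Lambda(\partial\phi),$$

and $\langle\partial\phi,\theta\rangle=\sum_e\phi_ef_e$ whenever every line in the support of $\phi$ is built.

The *angle relaxation* $\mathcal A$ consists of the points of $\bigcap_\phi\operatorname{conv}X_\phi$ that satisfy $\theta\in\operatorname{conv}\Theta$ and (1c) with $M=L$.

By Proposition 1, $\mathcal A$ excludes no feasible plan. If $\phi$ is the signed incidence vector of a path, then (2) is valid for $X_\phi$ whenever $\overline\theta_{ij}\ge D_{ij}$. Thus $\mathcal A$ implies every demand-independent single-path inequality. It also includes their strengthenings by flow variables and their analogues for unions of line-disjoint paths.

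Comparing (3) with the constraints (1c) alone is elementary, since those can be summed around a cycle. Path inequalities are harder to handle. Their coefficients can be smaller than the value $\Delta$ of a cycle that contains the path.

**Example 1.** Existing lines of weight 10 form a ring $i_1i_2i_3i_4$, and an existing line of weight 20 joins $i_1$ to $i_3$. Candidate lines of weight 1 form the paths $\rho_1=i_1i_2i_0$ and $\rho_2=i_0i_4i_3$ through a new bus $i_0$. Here $D_{i_1i_0}=D_{i_0i_3}=11$. Adding the two path inequalities gives

$$\theta_{i_1}-\theta_{i_3}\le4+9\bigl(z(\rho_1)+z(\rho_2)\bigr).$$

The cycle formed by both paths and the line $(i_1,i_3)$ gives only the coefficient 16. To recover 9, regroup the candidate lines as $i_1i_2i_0i_4$ and $i_4i_3$. Closing each with an existing ring line gives cycle inequalities with coefficients 7 and 9, whose sum suffices.

The next section shows that such a regrouping always exists, however many paths are combined and however they intersect.

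## 4 Eliminating the angle bounds

### 4.1 Regrouping arcs

A vector in $\mathbb R^{\mathcal B}$ is *balanced* if it sums to zero on each island. A multiset $K$ of arcs is:

- *closed* if $\partial K=0$;
- *balanced* if $\partial K$ is balanced;
- *acyclic* if it contains no directed cycle in the island graph, where loops count as cycles.

For balanced $b$, define

$$W(b)=\max\{\langle b,\theta\rangle:\ |\theta_u-\theta_v|\le w_e\text{ for all }e=(u,v)\in\Omega^0\}.$$

Clearly $W(b)=W(-b)$. If $b$ is integral, transshipment duality and integrality [10] give a multiset $E$ of arcs on existing lines with

$$\partial E=-b,\qquad w(E)=W(b). \tag{4}$$

The types of these arcs may be chosen freely.

**Lemma 1.** *Every point of $\mathcal C$ satisfies (3) for every closed multiset $K$ with $\Delta(K)\ge0$.*

*Proof.* We may assume $z(K)<1$. Decompose $K$ into directed cycles $K_r$ of $G$. Each $K_r$ with $\Delta(K_r)>0$ satisfies (3). This includes two opposite flow arcs on one line, since $2w_ey_e\ge2w_e(1-2z_e)$. Hence

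$$s(K)\ge\sum_r\max\{0,\Delta(K_r)\}\bigl(1-z(K)\bigr)\ge\Delta(K)\bigl(1-z(K)\bigr).\qquad∎$$

The next lemma relates acyclic multisets to the angle bounds.

**Lemma 2.** *If $Q$ is acyclic and $b-\partial Q$ is balanced, then*

$$w(Q)+W(b-\partial Q)\le\Lambda(b).$$

*Proof.* Take $\theta$ attaining $W(b-\partial Q)$. Adding a separate constant on each island preserves feasibility and optimality. Since $Q$ is acyclic, a topological order of the islands lets us choose these constants so that

$$\langle\partial a,\theta\rangle\ge w_a\qquad(a\in Q). \tag{5}$$

Call a line $e=(u,v)$ *short* if $|\theta_u-\theta_v|\le w_e$. All existing lines are short. Subject to (5), choose the constants to minimize the number of components formed by the short lines.

Suppose there are several components, and let $U$ be one of them. Some line leaves $U$, and none of the leaving lines is short. Shift all angles in $U$ continuously in a direction that reduces the absolute angle difference on one leaving line. Stop when a leaving line first becomes short. No leaving line has had its difference change sign or fall below its weight in absolute value, so (5) still holds. The number of components has decreased, a contradiction.

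Thus $\theta\in\Theta$, and

$$\Lambda(b)\ge\langle b-\partial Q,\theta\rangle+\langle\partial Q,\theta\rangle\ge W(b-\partial Q)+w(Q).\qquad∎$$

The regrouping step adapts the exchange argument behind successive shortest paths in network flows [10]. Copies of an arc are treated as distinct elements.

**Lemma 3.** *Let $R$ be acyclic and let $A$ be any multiset of arcs. There is a balanced $K\subseteq R+A$ such that both*

$$R'=R+A-K\qquad\text{and}\qquad Q=(A\setminus K)+\operatorname{rev}(R\cap K)$$

*are acyclic, where $\operatorname{rev}$ reverses arcs. Moreover,*

$$\partial K=\partial A-\partial Q,\qquad |\Delta(K)-\Delta(A)|\le w(Q). \tag{6}$$

*Proof.* Choose a balanced $K$ that maximizes $|K\cap A|$ and, subject to that, $|K|$. A directed cycle of $R'$ in the island graph could be added to $K$. Hence $R'$ is acyclic.

Suppose $Q$ contains a directed cycle, consisting of $Z^+\subseteq A\setminus K$ and the reversal of $Z^-\subseteq R\cap K$. Since $R$ is acyclic, $Z^+$ is nonempty. Then $K+Z^+-Z^-$ is balanced and contains more arcs of $A$, a contradiction.

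Relations (6) follow from $K=A-(A\setminus K)+(R\cap K)$ and $|\Delta_a|=w_a$. ∎

### 4.2 The projection theorem

**Theorem 1.** *For every connected expansion network, with any set of existing lines,*

$$\operatorname{proj}_{(f,y)}\mathcal A=\mathcal C.$$

*Proof.* If $\phi$ is the signed incidence vector of a cycle, that cycle's inequalities (3) are valid for $X_\phi$. So the projection lies in $\mathcal C$. For the converse, fix $(f,y)\in\mathcal C$.

**Step 1: A linear description of $\mathcal A$.** The set $X_\phi$ depends on $\theta$ only through $t=\langle\partial\phi,\theta\rangle$. Regard the lines in its support, oriented by $\phi$, as a formal cycle. If $\partial\phi\ne0$, insert one more existing line with weight $\Lambda(\partial\phi)$ and scaled flow $-t$.

By the single-cycle theorem, $\operatorname{conv}X_\phi$ is described by (1b), the bound $|t|\le\Lambda(\partial\phi)$, and inequalities of two forms:

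$$\langle\partial A,\theta\rangle\le s(A)-\Delta(A)+\kappa z(A),\qquad \kappa=\Lambda(\partial A)+\Delta(A)>0, \tag{7}$$

$$s(A)\ge\bigl(\Delta(A)-\Lambda(\partial A)\bigr)\bigl(1-z(A)\bigr),\qquad \Delta(A)>\Lambda(\partial A). \tag{8}$$

Here $A$ has one arc on each line of the support, and these arcs are all directed by $\phi$ or all by $-\phi$. Form (7) uses the flow arc of the inserted line. Form (8) uses its capacity arc, and also covers the case $\partial\phi=0$.

Each side of (1c) for a candidate line $e$ has the shape of (7), with $A$ a single flow arc on $e$ and $\kappa=L_e+w_e$. If $e=(i,j)$ lies within an island, then $L_e=D_{ij}$ and this is an instance of (7). Otherwise we call it a *tie inequality*. For existing lines, (1c) also follows from (7).

**Step 2: The inequalities (8) hold.** We may assume $z(A)<1$. Apply Lemma 3 with $R=\emptyset$, obtaining $A=K+Q$. Using (4), close $K$ with a multiset $E$ of capacity arcs on existing lines. By (6) and Lemma 2,

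$$\Delta(K+E)=\Delta(K)-W(\partial K)\ge\Delta(A)-w(Q)-W(\partial A-\partial Q)\ge\Delta(A)-\Lambda(\partial A).$$

Also $s(K+E)\le s(A)$ and $z(K+E)\le z(A)$. Lemma 1 applied to $K+E$ therefore gives (8).

**Step 3: A certificate of infeasibility.** It remains to find $\theta\in\operatorname{conv}\Theta$ satisfying (7) and the tie inequalities. Suppose none exists.

The rational polyhedron $\operatorname{conv}\Theta$ is described by finitely many inequalities $\langle b,\theta\rangle\le\Lambda(b)$ with integral $b$. The system in $\theta$ thus has an integral matrix, and Farkas' lemma gives a certificate with nonnegative integer multipliers. Repeat each inequality according to its multiplier, and combine the angle bounds using subadditivity of $\Lambda$.

We obtain pairs $(A_1,\kappa_1),\dots,(A_k,\kappa_k)$ and a vector $b$ with

$$b+\sum_l\partial A_l=0,\qquad \Lambda(b)+\sum_l\bigl(s(A_l)-\Delta(A_l)+\kappa_lz(A_l)\bigr)<0. \tag{9}$$

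Order the pairs so that $\kappa_1\ge\dots\ge\kappa_k>0$.

On a cycle of existing lines, (3) with only flow arcs, applied in both directions, gives KVL. Hence there is a vector $\psi$ with $\psi_u-\psi_v=f_e$ for all $e=(u,v)\in\Omega^0$. It is feasible in the definition of $W$. Define the additive function

$$r(A)=s(A)-\Delta(A)-\langle\partial A,\psi\rangle,$$

which vanishes on flow arcs of existing lines. Then (9) becomes

$$\Lambda(b)-\langle b,\psi\rangle+\sum_l\bigl(r(A_l)+\kappa_lz(A_l)\bigr)<0. \tag{10}$$

**Step 4: Regrouping.** Start with $R_0=\emptyset$. For $l=1,\dots,k$, apply Lemma 3 to $R_{l-1}$ and $A_l$. This gives a balanced $K_l$ and acyclic multisets $R_l$ and $Q_l$. Writing $R=R_k$, we have

$$\sum_lA_l=R+\sum_lK_l.$$

Each arc of $K_l$ comes from some $A_{l'}$ with $l'\le l$, and $\kappa_{l'}\ge\kappa_l$. Since $z\ge0$, the left side of (10) is at least

$$\Bigl[\Lambda(b)-\langle b,\psi\rangle+r(R)\Bigr]+\sum_l\Bigl[r(K_l)+\kappa_lz(K_l)\Bigr]. \tag{11}$$

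We show that every bracket is nonnegative.

**Step 5: The balanced terms.** First suppose that

$$\Delta(K_l)+W(\partial K_l)\le\kappa_l. \tag{12}$$

Using (4), close $K_l$ with flow arcs on existing lines, and call the result $K$. Then $\Delta(K)\le\kappa_l$, $z(K)=z(K_l)$, and $s(K)-\Delta(K)=r(K_l)$. If $\Delta(K)\le0$, the bracket is clearly nonnegative. Otherwise Lemma 1 gives

$$r(K_l)\ge-\Delta(K)z(K)\ge-\kappa_lz(K_l).$$

It remains to check (12). By (6),

$$\Delta(K_l)+W(\partial K_l)\le\Delta(A_l)+w(Q_l)+W(\partial A_l-\partial Q_l). \tag{13}$$

For an inequality (7), Lemma 2 bounds the right side by $\Delta(A_l)+\Lambda(\partial A_l)=\kappa_l$.

Now consider a tie inequality on $e=(i,j)$. The multiset $Q_l$ is acyclic and $\partial A_l-\partial Q_l$ is balanced. Thus $Q_l$ is a simple path in the island graph between the islands of $i$ and $j$. There are two cases.

*Case 1: $Q_l$ avoids $e$.* Extend its lines to a spanning tree $F$ of the island graph, which necessarily avoids $e$. The term $W(\partial A_l-\partial Q_l)$ is the sum of the entry-to-exit distances in the islands visited. Therefore

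$$w(Q_l)+W(\partial A_l-\partial Q_l)=\operatorname{dist}_F(i,j)\le L_e.$$

Since $\Delta(A_l)=w_e$, inequality (13) gives (12).

*Case 2: $Q_l$ uses $e$.* Then $Q_l$ is a single arc, so $K_l$ is empty or consists of two opposite arcs on $e$. For two flow arcs, $r(K_l)=-2w_ez_e$. In the other cases $r(K_l)\ge0$. Since $\kappa_l\ge w_e$, the bracket is nonnegative directly.

**Step 6: The remainder.** The vector $b+\partial R=-\sum_l\partial K_l$ is balanced, and $s(R)-\Delta(R)\ge-w(R)$. So the first bracket in (11) is at least

$$\Lambda(b)-w(R)-\langle b+\partial R,\psi\rangle\ \ge\ \Lambda(-b)-w(R)-W(-b-\partial R)\ \ge\ 0,$$

by Lemma 2. This contradicts (10). ∎

The proof never uses (1a). The theorem therefore remains applicable under any additional constraints on flows, generation and investments.

### 4.3 Dominance and computational complexity

The *cycle LP* optimizes over (1a) and $(f,y)\in\mathcal C$. The *path LP* optimizes over (1a)–(1c), the bounds $|\theta_i-\theta_j|\le\overline\theta_{ij}$, and all inequalities (2). Unless stated otherwise, it uses $M=L$ and $\overline\theta=D$. By Theorem 1, the cycle LP has value at least that of the path LP.

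Consider trees that branch on the variables $y$. A tree *certifies* a value if every leaf LP is infeasible or has at least that value. We allow the path LP to be *retightened* at every node: lines fixed to one become existing, lines fixed to zero are deleted, and $L$ and $D$ are recomputed on each component.

**Proposition 2.** *Every tree that certifies a value with the retightened path LP also certifies it with the cycle LP. There are instances with $N$ new buses, each with two candidate lines, on which the cycle LP certifies the optimum at the root, while the retightened path LP requires at least $2^N$ leaves.*

*Proof.* A point of $\mathcal C$ that respects a node's fixings satisfies the cycle inequalities of that node's network. Apply Theorem 1 to each component. Appendix A gives the instances. ∎

Theorem 1 involves all cycles at once. The next result shows how to handle them together.

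**Proposition 3.** *Let $\gamma=\sum_ew_e$.*

1. *For integer weights, $\mathcal C$ has an explicit extended formulation of size $O(nm\gamma^2)$.*
2. *For rational weights and rational $0<\varepsilon\le1$, one can find, in time polynomial in the input size and $1/\varepsilon$, a list of cycle inequalities with the following property. Together with (1a)–(1b), they give a bound at least that of the path LP with $\overline\theta=(1+\varepsilon)D$ and $M_{(i,j)}=\overline\theta_{ij}$.*
3. *For weights encoded in binary, deciding whether a point violates a cycle inequality is NP-complete.*

The proof is in Appendix B. Neither construction computes an LSPC value between different islands.

### 4.4 Limits of the projection theorem

Some angle inequalities combine two paths, as in the cycle-induced inequalities of [9]. For $i$–$j$ paths $\rho_1,\rho_2$ with weights $w_1\le w_2\le M$, consider

$$|\theta_i-\theta_j|\le w_1+(w_2-w_1)z(\rho_1)+(M-w_2)z(\rho_2). \tag{14}$$

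**Proposition 4.** *Inequality (14) holds on $\mathcal A$ if $M\ge4D_{ij}$. With $M=D_{ij}$, it can exclude a point of $\mathcal C$.*

*Proof.* Write $D=D_{ij}$ and $z_k=z(\rho_k)$. If $w_2\ge D$, then (14) follows from the bound $D$ or from (2) for $\rho_1$.

Otherwise, let $A$ consist of the flow arcs along $\rho_2$. Apply Lemma 1 to $\operatorname{rev}(A)$ together with the capacity arcs along $\rho_1$. This gives

$$s(\operatorname{rev}A)\ge(w_2-w_1)(1-z_1-z_2).$$

Also $s(A)+s(\operatorname{rev}A)\le2w_2$. Substitution into (7) yields

$$\theta_i-\theta_j\le w_1+(w_2-w_1)z_1+(D+2w_2-w_1)z_2.$$

The last coefficient is at most $4D-w_2$. The reverse direction is symmetric.

For the second claim, take three parallel lines. The existing line has $(w,f)=(3,2)$. The two candidates have $(w,y,f)=(1,\tfrac12,\tfrac12)$ and $(2,\tfrac34,\tfrac54)$. Substitution verifies (3) on all three cycles. The existing line forces an angle difference of $2$, whereas (14) with $M=3$ allows only $\tfrac74$. ∎

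A stronger limitation appears when an inequality links angles to flow balance. Suppose the injections $p=g-d$ are fixed. Tellegen's identity [15] gives $\langle p,\theta\rangle=\sum_ex_eP_e^2$ for every feasible plan. Bounding each candidate term by a tangent gives the valid inequality

$$\sum_{e\in\Omega^1}w_e\bigl(2P_e-\overline P_ey_e\bigr)\le\langle p,\theta\rangle. \tag{15}$$

Related energy arguments are used in gas network design [16].

**Theorem 2.** *For instances with fixed injections, let $v^+$ be the value of the path LP with (15) added, and let $v^*$ be the integer optimum. Infeasible problems have value $+\infty$. It is NP-hard to compute any $v$ with $v^+\le v\le v^*$.*

*Proof.* We reduce from Hamiltonian path with prescribed ends [17]. Let $H$ be a connected graph with ends $o,t$ and $N\ge1$ other vertices.

For each other vertex $u$, create buses $u^+$ and $u^-$ with injections $2$ and $-2$. Join them by an existing line of capacity 1 and reactance $\xi=1/(6N)$. Create $o^+$ and $t^-$ with injections $1$ and $-1$. For every ordered adjacent pair $(u,u')$ with $u\ne t$ and $u'\ne o$, add a candidate line $(u^+,u'^-)$ whose capacity, reactance and cost are all 1. Generation is free.

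If $H$ has a Hamiltonian $o$–$t$ path, build the corresponding $N+1$ lines. The resulting network is a path in which every line carries one unit. Thus $v^*\le N+1$.

Otherwise, every simple path between $o^+$ and $t^-$ in the island graph has at most $N$ lines. Hence $D_{o^+t^-}\le N+N\xi$, and every solution of the path LP satisfies

$$\langle p,\theta\rangle\le D_{o^+t^-}+2N\xi\le N+\tfrac12.$$

Each of the $N+1$ buses with positive injection sends at least one net unit over candidate lines, and each candidate line leaves exactly one such bus. Therefore $\sum_{e\in\Omega^1}P_e\ge N+1$. Inequality (15) now gives

$$\sum_{e\in\Omega^1}y_e\ge2(N+1)-\bigl(N+\tfrac12\bigr)=N+\tfrac32.$$

Any value between $v^+$ and $v^*$ distinguishes the two cases. ∎

## 5 Conclusion

On every network, cycle inequalities provide all the LP strength of demand-independent big-M constraints and single-path inequalities, even when the latter use exact LSPC values. Those values can still matter in other inequalities: Theorem 2 shows that, combined with flow balance, they give a bound that no polynomial-time method can always match unless P = NP.

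Two theoretical questions remain open. The first is whether Theorem 1 holds for arbitrary real multipliers in Definition 2. The second is whether a tractable relaxation without angle bounds dominates (14) at $M=D_{ij}$. The practical performance of the constructions in Proposition 3 has not been tested.

## Data availability

No data were generated or analyzed.

## Appendix A: The instances for Proposition 2

One existing bus has ample free generation. Each of $N$ new buses has demand 2 and a generator of capacity 2 and unit cost 4. It is joined to the existing bus by two candidate lines of capacity 1 and cost 3, with reactances 1 and 2.

At one new bus, building no line costs 8, building either line costs 7, and building both costs 8. The optimum is therefore $7N$, attained by $2^N$ investment vectors.

Put $Y=y_1+y_2$ at one new bus. Constraints (1b) and (3) give

$$P_1\le y_1,\qquad P_2\le y_2-\tfrac12\max\{0,Y-1\}.$$

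Its cost in the cycle LP is thus at least $8-Y+2\max\{0,Y-1\}\ge7$.

For the path LP we use a standard leaf-counting argument; compare [14]. Suppose two optimal plans lie in the same leaf. At a bus where they differ, both variables are unfixed. There $L_1=2$ and $L_2=1$, and the LSPC bound to the existing bus is 2.

Keep one of the plans at all other buses. At this bus set

$$y_1=y_2=P_1=P_2=\tfrac34,$$

with angle difference $\tfrac54$ from the existing bus. Both constraints (1c) hold, as does (2) for the first line. Any two new buses have angle difference at most 1, and every path between them has weight at least 2. Their inequalities therefore hold too.

This point costs $7N-\tfrac12$. Consequently, a tree certifying $7N$ has at most one optimal investment vector per leaf. ∎

## Appendix B: Proof of Proposition 3

**Part 1.** We write a shortest-path test as a linear system, following the method of [12]. For each bus $o$ and each $\delta\in\{1,\dots,\gamma\}$, introduce separate variables $\pi_{u,t}$, where $u\in\mathcal B$ and $t$ is an integer with $|t|\le\gamma$. Impose

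$$\pi_{o,0}=0,\qquad \pi_{o,\delta}\ge\delta,\qquad \pi_{v,t+\Delta_a}\le\pi_{u,t}+s_a+\delta z_a$$

for every arc $a$ from $u$ to $v$, whenever both indices are in range.

Under (1b), the lengths $s_a+\delta z_a$ are nonnegative. The system is therefore feasible exactly when every walk from $(o,0)$ to $(o,\delta)$ has length at least $\delta$. Each such walk gives a closed multiset with $\Delta=\delta$, and each cycle through $o$ with $\Delta=\delta$ gives such a walk. By Lemma 1, these systems and (1b) together project onto $\mathcal C$.

**Part 2.** Put $\eta=\varepsilon/2$. We describe a separation routine for rational points satisfying (1b), using rounding as for restricted shortest paths [13].

First, test for a negative cycle under the lengths $s_a-\Delta_a$ among arcs with $z_a=0$. Next, consider each candidate line within an island. Test (3), in both directions and with only flow arcs, on the cycle that it forms with a shortest existing path. These last inequalities express (1c) with $M_e=D_{ij}$.

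Now let $\zeta$ range over the powers of two between half the smallest positive $z_e$ and 1. Round each $z_a$ up to a multiple of $\eta\zeta/n$. For each multiple $q$ of this unit with $q\le3\zeta$ and $q<1$, minimize

$$s(K)-(1-q)\Delta(K)$$

over closed walks with at most $n$ arcs and rounded total $q$. Dynamic programming over the start, the current bus, the number of arcs and the rounded total does this in polynomial time.

A negative value implies $\Delta(K)>0$ and a violation of (3), because $z(K)\le q$. By the proof of Lemma 1, one of the cycles in $K$ is then violated, and the routine returns it.

Conversely, a cycle with $\zeta\le z(K)<2\zeta$ has rounded total at most $(1+\eta)z(K)$. So if the routine finds no violation, every cycle with $\Delta(K)>0$ satisfies

$$s(K)\ge\Delta(K)\bigl(1-(1+\eta)z(K)\bigr).$$

In that case we say that it *accepts* the point.

Lemma 1 and Steps 3–6 of Theorem 1 remain valid when $z$ is replaced by $(1+\eta)z$ and $s$ is unchanged. Indeed, the identity $z=1-y$ enters only for existing lines, where $z=0$, and for two opposite arcs on one line, where increasing $z$ helps.

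An accepted point therefore has a vector $\theta\in\operatorname{conv}\Theta$ satisfying (7) and the tie inequalities, with each $\kappa$ multiplied by $1+\eta$. This implies (2) with $\overline\theta=(1+\varepsilon)D$. On a line $e=(i,j)$ between islands, both $L_e$ and $w_e$ are at most $D_{ij}$, so it implies (1c) with coefficient

$$L_e+\eta(L_e+w_e)\le(1+\varepsilon)D_{ij}.$$

Candidate lines within islands were checked exactly. Thus every accepted point satisfying (1a) extends to a solution of the stated path LP.

Finally, add a constraint that the cost is at most $\tau$, and run the ellipsoid method for rational polyhedra [11] with this routine. In polynomial time, it either reaches an accepted point or produces cuts proving infeasibility. Binary search on $\tau$ gives cuts whose bound falls short of the path LP value by at most any prescribed exponentially small amount. Both LP values, when finite, are rationals of polynomial encoding length, so sufficient precision removes this error. If the path LP is infeasible, use an upper bound on the cost as $\tau$.

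**Part 3.** A violated cycle inequality is a certificate, so the problem is in NP. For hardness, take a Partition instance $a_1,\dots,a_N$ of positive integers with even sum $S$ [17].

Form a chain of $N+2$ links. Link $k\le N$ has two parallel candidate lines, with

$$(w,z)=(1+a_k,\ 0)\qquad\text{and}\qquad(w,z)=\bigl(1,\ a_k/(3S)\bigr).$$

Each of the last two links is one candidate line with $(w,z)=(1,\tfrac13)$. All candidate flows are zero. Close the chain by an existing line of weight $N+2+S$. Choose its flow so that the smaller of the values $s$ on its two flow arcs is $(S^2/4-1)/(3S)$.

The cycles within one link carry no flow and violate nothing. For a cycle $K$ around the chain, let $\alpha$ be the sum of $a_k$ over links where it uses the first line. Then

$$1-z(K)=\frac{\alpha}{3S}\le\frac13\le\frac{y_e}{2}$$

for every candidate line $e$. Replacing a candidate flow arc by a capacity arc therefore cannot increase $s(K)-\Delta(K)(1-z(K))$.

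It thus suffices to use capacity arcs on the chain and the existing flow arc with the smaller $s$. In that case $\Delta(K)=S-\alpha$. The inequality is violated exactly when $\alpha(S-\alpha)>S^2/4-1$, that is, when $\alpha=S/2$. ∎
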